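# Eliminating Sharp Minima from SGD at a Fixed Learning Rate: The Long-Run Law on a Manifold of Interpolators

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated heavy-tailed noise is known to confine SGD to the widest basins of the loss as the learning rate vanishes. That theory needs isolated minima and noise that remains heavy-tailed at them. In overparameterized models the minima form a manifold, and minibatch noise vanishes on it. We determine the long-run distribution of SGD in this setting, at any fixed learning rate, as the label noise $\varepsilon$ tends to zero. The result holds for generic analytic models, both for plain SGD on Gaussian data and for tail-inflated SGD on a finite data set. From any initialization, and after polynomially many steps, the fraction of time spent near a point $x$ is $\varepsilon^{\beta^*-\beta(x)+o(1)}$. The exponent $\beta$ is computed from the Hessian along the manifold. Plain SGD therefore eliminates sharp minima without injected heavy tails or clipping. Tail-inflated SGD concentrates on the *global* maximizers of a stability index, and for small learning rates these approach the global minimizers of an explicit measure of curvature.

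## 1 Introduction

Why SGD tends to end at flat minima is a long-standing question in deep learning (Hochreiter & Schmidhuber, 1997; Keskar et al., 2017). Wang, Oh & Rhee (2022) gave one of the few global answers. They considered clipped SGD with additive heavy-tailed noise and a vanishing learning rate. If a transition graph between the basins is irreducible, a polynomially long run stays almost entirely in the widest basins. Wang & Rhee (2025) extended this to $\mathbb R^d$ and to state-dependent noise. Both papers also propose *tail inflation*, in which the gradient noise is multiplied by a heavy-tailed factor and then clipped.

The deep learning experiments of Wang, Oh & Rhee lie outside this theory. Their networks fit the training data, so the minibatch noise nearly vanishes at the minima, and those minima are not isolated. The gradient noise they measure is light-tailed. The sharpness they report is local curvature, whereas the theory concerns basin width.

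This paper asks which interpolating minima SGD occupies in the long run. Existing results on interpolating minima mostly describe local behavior: whether a minimum is stable, how likely a loss spike is, or how the iterates drift along the manifold (see Appendix B). We give a global answer with exact exponents.

Near a minimum $x$, the residual is multiplied by a random matrix at each step. Rare runs of expanding matrices amplify noise of size $\varepsilon$ into a loss spike. This happens at rate about $\varepsilon^{\alpha(x)}$, where $\alpha(x)$ is the Kesten index of those matrices. Between spikes the iterates drift along the manifold on the time scale $\varepsilon^{-2}$. The competition between spikes and drift produces a phase transition at $\alpha=2$.

Section 2 states the results. Appendices A and B discuss their implications and earlier work, and Appendices C–F contain the proofs.

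**Technical Contributions:**

1. We prove a large deviation principle for the occupation measure that covers both sides of the phase transition (Theorem 1). The proof handles a continuum of time scales and assumes no irreducibility, proximality or invertibility of the random matrices. Two couplings, one for spikes and one for saddle points of the drift, do most of the work.
2. We show that the structural hypotheses, including the counterpart of irreducibility of the transition graph, hold for almost every model (Theorem 3).
3. We identify the measure of sharpness that tail inflation minimizes (Theorem 4).

## 2 Theoretical results

Let $h:\mathbb R^d\to\mathbb R^n$ be a real analytic model with $d\ge n\ge3$, and let $y\in\mathbb R^n$ be the target. Put
$$r=h-y,\qquad f=\tfrac12|r|^2,\qquad M=\{r=0\},\qquad J=Dr,\qquad K=JJ^\top,\qquad H=J^\top J .$$
On $M$, the matrix $H$ is the Hessian of $f$. The stochastic gradient is $J(x)^\top(Wr(x)-\varepsilon\zeta)$, where $\varepsilon>0$ is the size of the label noise and $(W,\zeta)$ has one of two laws. All the variables listed are independent.

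* **(P) Plain SGD on Gaussian data**, with batch size $n_b$. Each sample is a feature $a_l\sim\mathcal N(0,I_n)$ with label $a_l\cdot y+\varepsilon\xi_l$, where $\xi_l\sim\mathcal N(0,1)$. The prediction is $a_l\cdot h(x)$. Thus $W=n_b^{-1}\sum_l a_la_l^\top$ and $\zeta=n_b^{-1}\sum_l\xi_la_l$.
* **(T) Tail-inflated SGD on $n$ samples.** Here $W=nZe_ie_i^\top$ and $\zeta=nZ\xi e_i$, with $i$ uniform and $\xi\sim\mathcal N(0,1)$. The multiplier $Z$ has support $\mathbb R$ and mean $1$, and $\mathbb P(|Z|>t)\sim c_Zt^{-\gamma}$ with $\gamma\in(1,2)$.

Fix a learning rate $\eta>0$, a clipping threshold $b>0$, an open ball $D$ and a point $z_*\in D$. With $\varphi_b(w)=w\min\{1,b/|w|\}$ and i.i.d. data $(W_t,\zeta_t)$, the update is
$$X_{t+1}=X_t-\varphi_b\Big(\eta J(X_t)^\top\big(W_{t+1}r(X_t)-\varepsilon\zeta_{t+1}\big)\Big).\tag{1}$$
As a safeguard against divergence, a point outside $D$ is replaced by $z_*$. If $b\ge\operatorname{diam}D$, clipping has no effect.

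**Assumption 1.** $J$ has rank $n$ on $M$, the manifold $M$ is transversal to $\partial D$, and $z_*\notin M$.

### 2.1 The stability index

For $x\in M$, let $N_x=\operatorname{range}J(x)^\top$ be the normal space. Let $\Pi_T(x)$ be the restriction to $N_x$ of $A_T\cdots A_1$, where $A_t=I-\eta J(x)^\top W_tJ(x)$. Call $x$ *$s$-stable* if $\mathbb E\|W\|^s<\infty$ and $\mathbb E\|\Pi_T(x)\|^s\to0$. The *index* of $x$ is
$$\alpha(x)=\sup\{s>0:\ x\text{ is $s$-stable}\},\qquad\sup\emptyset=0 .$$
It is finite and continuous on $M$ (Lemma F.1). A small index means that the minimum is sharp relative to the learning rate.

Under (T), we always have $\alpha\le\gamma<2$. Under (P), the index depends on $x$ only through the nonzero Hessian eigenvalues $\lambda_j$. With $\hat\eta=\eta(1+1/n_b)/2$,
$$\alpha(x)>2\iff \max_j\hat\eta\lambda_j<1\ \text{ and }\ \sum_j\frac{\eta\lambda_j}{1-\hat\eta\lambda_j}<2n_b .\tag{2}$$
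On $\{\alpha>2\}\subset M$, define the regularizer
$$R(x)=-\log\det\big(I-\hat\eta K(x)\big).$$
All derivatives of $R$ are taken along $M$. A local minimizer of $R$ is a *sink*, and any other critical point is a *saddle*.

**Assumption 2** (void under (T)). Every critical point of $R$ in $\bar D$ lies in $D$ and is nondegenerate. At each saddle in $D$, the Hessian of $R$ has an eigenvector $e$ with a negative eigenvalue and $\partial_eK\ne0$.

An *orbit* is a finite trajectory of (1) with $\varepsilon=0$, no safeguard, and matrices $W_t$ chosen from the support of $W$.

**Assumption 3.** For every nonempty open $U\subset D$, every $z\in\bar D\setminus M$ has an orbit ending in $U$. For $z=z_*$, the orbit can be chosen inside $D$.

### 2.2 Elimination of sharp minima

Define the *lifetime exponent* on $\bar D$ by
$$\beta(x)=\begin{cases}0,&x\notin M,\\ \alpha(x),&\alpha(x)\le2\text{ or $x$ is a sink},\\ 2,&\text{otherwise.}\end{cases}$$
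It is upper semicontinuous. Let $\beta^*=\max_{\bar D}\beta$.

**Theorem 1.** *Let Assumptions 1–3 hold, under (P) or (T). Fix $s_0>\beta^*$. For any horizons $N=N(\varepsilon)\ge\varepsilon^{-s_0}$ and initial points $z=z(\varepsilon)\in D$, let*
$$\mu_\varepsilon(\cdot)=\frac1N\sum_{t<N}\mathbb P_z(X_t\in\cdot).$$
*For every closed $F\subset\bar D$ and every relatively open $O\subset\bar D$, both nonempty,*
$$\limsup_{\varepsilon\downarrow0}\frac{\log\mu_\varepsilon(F)}{\log(1/\varepsilon)}\le\max_F\beta-\beta^*,\qquad
\liminf_{\varepsilon\downarrow0}\frac{\log\mu_\varepsilon(O)}{\log(1/\varepsilon)}\ge\sup_O\beta-\beta^* .$$
*The same bounds hold for any choice of stationary distributions.*

Markov's inequality gives the elimination statement.

**Corollary 2.** *If $\beta^*>0$, the fraction of the first $N$ iterates outside any neighborhood of $M^*=\{\beta=\beta^*\}$ tends to zero in probability. There are three cases.*

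1. *If $\alpha\le2$ on $M\cap\bar D$, as always holds under (T), then $M^*$ is the set of global maximizers of $\alpha$ on $M\cap\bar D$.*
2. *If $D$ contains a sink, then $M^*$ consists of the sinks in $D$ with the largest index.*
3. *Otherwise, $M^*=\{\alpha\ge2\}\cap\bar D$.*

### 2.3 Generic models

**Theorem 3.** *Fix $h,y,\eta,b,D,z_*$ and either algorithm. For Lebesgue almost every polynomial map $\mathsf p:\mathbb R^d\to\mathbb R^n$ of degree at most $2d+1$, the model $h+\mathsf p$ satisfies Assumptions 1–3.*

In particular, an arbitrarily small perturbation of any analytic model falls under Theorem 1.

### 2.4 What tail inflation minimizes

For $x\in M$, let $S(x)$ be the spectral radius of the nonnegative matrix
$$\Gamma_{ij}(x)=\gamma\int_0^\infty\big|\big(K(x)e^{-tK(x)}\big)_{ij}\big|^\gamma\,dt .$$
The function $S$ is homogeneous of degree $\gamma-1$ in $K$. If the sample gradients are orthogonal, then $S=\lambda_{\max}(H)^{\gamma-1}$.

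**Theorem 4.** *Under (T) and Assumption 1, uniformly on $M\cap\bar D$ as $\eta\downarrow0$,*
$$\alpha(x)=\gamma-c_Z(n\eta)^{\gamma-1}\big(S(x)+o(1)\big).$$
*Hence the maximizers of $\alpha$ on $M\cap\bar D$ can accumulate only at global minimizers of $S$ on that set.*

## References

* W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241, 2024.
* P. Baxendale, D. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields*, 1988.
* A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
* G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
* D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.
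* A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.
* A. Feuer, E. Weinstein. Convergence analysis of LMS filters with uncorrelated Gaussian data. *IEEE Trans. ASSP*, 1985.
* M. Freidlin, L. Koralov. Metastability in parabolic equations and diffusion processes with a small parameter. arXiv:2403.12333, 2024.
* B. Gess, D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079, 2026.
* M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.
* S. Hochreiter, J. Schmidhuber. Flat minima. *Neural Computation*, 1997.
* L. Hodgkinson, M. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. *ICML*, 2021.
* N. Keskar et al. On large-batch training for deep learning: generalization gap and sharp minima. *ICLR*, 2017.
* H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 1973.
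* Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
* C. Lobry. Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.*, 1972.
* T. Mori, L. Ziyin, K. Liu, M. Ueda. Power-law escape rate of SGD. *ICML*, 2022.
* I. Morris. An inequality for the matrix pressure function and applications. *Adv. Math.*, 2016.
* C.-H. Rhee, J. Ryu, I. Seo. Exit time analysis for Kesten's stochastic recurrence equations. arXiv:2503.05219, 2025.
* X. Wang, S. Oh, C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. *ICLR*, 2022.
* X. Wang, C.-H. Rhee. Global dynamics of heavy-tailed SGDs in nonconvex loss landscape: characterization and control. arXiv:2510.20905, 2025.
* L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective. *NeurIPS*, 2018.

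## A Implications of the theoretical results

**Which notion of stability matters:** Wu, Ma & E (2018) use mean-square stability. Chemnitz & Engel (2024) show that, without label noise, SGD can converge to minima that merely have a negative Lyapunov exponent. Under vanishing label noise, Corollary 2 settles the long-run question. If a mean-square stable minimum exists in $D$, all minima with $\alpha<2$ are eliminated. By (2), the selected sinks satisfy $\operatorname{tr}H<2n_b/\eta$.

**Beyond the implicit regularizer:** On the time scale $\varepsilon^{-2}$, the iterates descend $R$. On longer polynomial time scales they move between its local minimizers, even across components of $M$. The sink finally selected has the largest index, which is a different criterion from the smallest value of $R$.

**Why tail inflation helps:** It forces $\alpha<2$ at every learning rate. Spikes then dominate the drift, and the search for a flat minimum becomes global.

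**Limitations:** The results are asymptotic in $\varepsilon$, and the constants are not controlled in $d$ or $\eta$. Algorithm (T) is a variant of the method of Wang, Oh & Rhee, who multiply a difference of batch gradients by a positive Pareto variable. Plain SGD on a finite data set is not covered. Exact symmetries of a network can create invariant subspaces that violate Assumption 3, which is why Theorem 3 perturbs the model.

## B Existing analyses

The index $\alpha$ is the exponent of Kesten (1973). Gürbüzbalaban et al. (2021) and Hodgkinson & Mahoney (2021) introduced it to SGD. Polynomial escape appears in Mori et al. (2022) for a diffusion approximation, in Rhee, Ryu & Seo (2025) for linear recursions, and in Gess & Heydecker (2026) for spikes in a shallow network. Estimates of that kind are only an ingredient here.

The closest global result in mechanism is Freidlin & Koralov (2024). It treats diffusions with finitely many invariant surfaces, assumes ergodicity on each, and obtains finitely many time scales. Here every point of $M$ is fixed at $\varepsilon=0$ and has its own index. Azizian et al. (2024) determine the long-run law of SGD as $\eta\to0$ under nondegenerate sub-Gaussian noise, where transitions take exponential time.

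The drift along $M$ was studied by Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022). Our $R$ is a finite-batch form of the regularizer of Damian et al. For $n_b=1$, criterion (2) is classical (Feuer & Weinstein, 1985).

The proofs borrow Lyapunov functions built from moments (Baxendale & Stroock, 1988), averaging by a Poisson equation (Benveniste et al., 1990), and generic controllability (Lobry, 1972). Lemma F.1(b) is related to the inequality of Morris (2016).

## C Proof of Theorem 1

The *free chain* is (1) without the safeguard. Write $\sigma(m,\rho)$ for its exit time from the ball $B(m,\rho)$. All estimates are for sufficiently small $\varepsilon$, and constants do not depend on $\varepsilon$. The theorem rests on two lemmas about the free chain.

**Lemma C.1.** *Let $m\in M\cap\bar D$, $0<s<\beta(m)$ and $\rho>0$. Then $\mathbb P_z(\sigma(m,\rho)>\varepsilon^{-s})\ge1/2$ for all $z$ in a neighborhood of $m$.*

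**Lemma C.2.** *Let $x\in\bar D$ and $s>\beta(x)$. There are a neighborhood $F$ of $x$ and $\bar r>0$ such that, with $\tau=\min\{t:|r(X_t)|\ge\bar r\text{ or }X_t\notin D\}$,*
$$\sup_z\mathbb E_z\#\{t<\tau:X_t\in F\}\le\varepsilon^{-s}.$$

**Proof of Theorem 1.** Let $U\subset D$ be open and nonempty, and let $\tau_U$ be its hitting time for the safeguarded chain. Fix $\bar r>0$.

An orbit ending in $U$ is robust to small changes in its initial point, its matrices and $\varepsilon$, provided the $\zeta_t$ are bounded. By Assumption 3 and compactness, the free chain hits $U$ from $\bar D\cap\{|r|\ge\bar r\}$ in bounded time, with probability bounded below. The safeguarded chain either does the same or is sent to $z_*$, which has an orbit to $U$ inside $D$. So there are $k_0$ and $p>0$ with $\mathbb P_z(\tau_U\le k_0)\ge p$ whenever $z=z_*$ or $|r(z)|\ge\bar r$.

Take $x,s,F,\bar r$ as in Lemma C.2. Let $g$ be the supremum over initial points of the expected number of visits to $F$ before $\tau_U$, truncated at a finite horizon. The strong Markov property gives $g\le\varepsilon^{-s}+k_0+(1-p)g$. Therefore
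$$\sup_z\mathbb E_z\#\{t<\tau_U:X_t\in F\}\le C\varepsilon^{-s}.\tag{3}$$
Covering $\bar D$ by finitely many such $F$ yields
$$\sup_z\mathbb E_z\tau_U\le C\varepsilon^{-s}\qquad\text{for every }s>\beta^*.\tag{4}$$

There are no sinks on $\partial D$. By transversality and continuity of $\alpha$, we have $\sup_{O\cap D}\beta=\sup_O\beta$ for every relatively open $O$.

*Upper bound.* By compactness, it suffices to treat a small neighborhood $F$ of a point $x$ with $\beta(x)<\beta^*$. Choose $m\in D$ and $s,s'$ with $\beta(x)<s<s'<\beta(m)$. Take a ball $B\subset D$ around $m$ disjoint from $F$, and let $U\subset B$ be given by Lemma C.1 with exponent $s'$.

Let $g'$ be the supremum of the expected number of visits to $F$ in $\lfloor\varepsilon^{-s'}\rfloor$ steps. After hitting $U$, the chain stays in $B$ for the rest of this window with probability at least $1/2$. By (3), $g'\le C\varepsilon^{-s}+g'/2$. Splitting $[0,N)$ into windows gives $\mu_\varepsilon(F)\le C\varepsilon^{s'-s}$. The exponent can be taken arbitrarily close to $\beta^*-\beta(x)$.

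*Lower bound.* Let $m\in O\cap D$. If $\beta(m)>0$, take $0<s'<\beta(m)$ and obtain $U$ from Lemma C.1 for a ball inside $O\cap D$. Otherwise take $s'=0$ and $U=O\cap D$. Let $\beta^*<s<s_0$. By (4), each window of length $C'\varepsilon^{-s}$ contains at least $\varepsilon^{-s'}/4$ visits to $O$ in expectation. Hence $\mu_\varepsilon(O)\ge c\varepsilon^{s-s'}$.

Both bounds are uniform in $z$, so they pass to stationary distributions. ∎

The rest of this appendix proves the two lemmas. It uses the technical results of Appendix F.

### C.1 Dynamics near the manifold

Near a compact part of $M$, use the coordinates $(x,r)=(\pi(z),r(z))$, where $\pi$ is the nearest-point projection. Let $\mathsf T_x$ be the projection onto the tangent space. For small $(r,w)$, the point $z-\eta J(z)^\top w$ has coordinates
$$r'=r-\eta K(x)w+O(|(r,w)|^2),\qquad x'=x+q_x(r,w)+O(|(r,w)|^3),\tag{5}$$
where
$$q_x(r,w)=-\eta\,\mathsf T_x\big(DJ(x)[J^\top K^{-1}r]\big)^\top w .$$
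The remainders are smooth in $(x,r,w)$.

To see the second formula, note that $z-x=J^\top K^{-1}r+O(|r|^2)$ and $\mathsf T_xJ(x)^\top=0$. The tangential part of the step is thus $q_x(r,w)$ up to third order. Its normal part leaves $\pi$ unchanged, and $D\pi=\mathsf T_x+O(|(r,w)|)$ at the resulting point.

Put $G=1+\sum_l(|a_l|^2+\xi_l^2)$ under (P), and $G=1+\|W\|+|\zeta|$ under (T). Write $(x_t,r_t)$ for the coordinates of $X_t$, and set $u_t=G_{t+1}(|r_t|+\varepsilon)$. For a small constant $\bar u$, if $u_t\le\bar u$ then the step is unclipped and
$$r_{t+1}=\tilde A_{t+1}(x_t)r_t+\varepsilon\eta K(x_t)\zeta_{t+1}+O(u_t^2),\qquad|x_{t+1}-x_t|\le Cu_t^2.\tag{6}$$
Here $\tilde A=I-\eta KW$ is conjugate to $A|_{N_x}$. By induction, for $m\in M$ and small $\rho$ there is $\theta\in(0,\bar u)$ such that
$$X_0\in B(m,\rho/4)\ \text{ and }\ \sum_{t<j}u_t^2\le\theta^2\quad\Longrightarrow\quad\sigma(m,\rho)>j.\tag{7}$$

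Let $0<s<\alpha(m)$ and $\nu=\sigma(m,\rho)\wedge\min\{t:u_{t-1}>\bar u\}$. For small $\bar u$, Lemma F.2 and (6) give
$$\mathbb E_z[u_t^s;\,t<\nu]\le C\big((1-c)^t|z-m|^s+\varepsilon^s\big),\tag{8}$$
with constants independent of small $\rho$.

Suppose also that $s\le2$ and $z\in B(m,\rho/4)$. If $\nu\le N$, then (7) gives $\sum_{t<\nu}u_t^2>\theta^2$, and hence $\sum_{t<\nu}u_t^s>\theta^s$. By Markov's inequality,
$$\mathbb P_z(\nu\le N)\le C_\rho\big(|z-m|^s+N\varepsilon^s\big).\tag{9}$$
Applying this with a slightly larger exponent proves **Lemma C.1 for $s<2$**.

Call a point *calm* if $|r|\le\varepsilon\log(1/\varepsilon)$. Suppose $\alpha(m)>2$, and let $k=\lceil C\log(1/\varepsilon)\rceil$ with $C$ large. Using (8) with $s=2$ on the events $\{\nu\le k<\sigma(m,\rho)\}$ and $\{\nu>k\}$, we get
$$\mathbb P_z\big(\sigma(m,\rho)>k,\ X_k\text{ is not calm}\big)\le C|z-m|^2+o(1),\tag{10}$$
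again with $C$ independent of small $\rho$.

### C.2 Spikes

**Lemma C.3.** *Let $x\in M$ and $s>\alpha(x)$. There are a neighborhood $U_x$ of $x$, a number $\bar r>0$, and $k=O(\log(1/\varepsilon))$ such that, from every point of $U_x$, the free chain reaches $\{|r|\ge\bar r\}$ within $k$ steps with probability at least $\varepsilon^s$.*

**Proof.** Fix $s_1\in(\alpha(x),s)$.

*Step 1: leaving a ball.* The vector $\zeta$ is not supported in a proper subspace. By compactness, there is $c_0>0$ such that
$$\mathbb P\big(|e\cdot J(x)^\top\zeta|\ge c_0,\ G\le1/c_0\big)\ge c_0\qquad\text{for every unit }e\in N_x .$$
Apply Lemma F.1(c) with exponent $s_1$ and aperture $\Lambda=C/c_0^2$, where $C$ is large. It provides $T,\mathcal E,P$ and $\lambda_0$.

Run two copies from $z\in B(x,\rho/4)$ with the same data, except that $\zeta_1$ has opposite signs. By symmetry, each copy is a free chain. With probability at least $c_0$, their difference $\Delta_1=2\varepsilon\eta J(z)^\top\zeta_1$ lies in the cone $\mathcal C(P,\Lambda)$, with $|P\Delta_1|\ge c\varepsilon$ and $G_1\le1/c_0$.

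Require also that the next $j$ blocks of $T$ data belong to $\mathcal E$. For bounded data, the step map has derivative $A_t+O(\rho+\varepsilon)$ on $B(x,\rho)$. If $\rho$ is small, each block therefore multiplies $|P\Delta|$ by at least $\lambda_0$, as long as both copies remain in the ball. For $j=\lceil\log(C/\varepsilon)/\log\lambda_0\rceil$, one copy must exit.

This event has probability at least $c_0\lambda_0^{-s_1j}\ge c\varepsilon^{s_1}$. So, with probability at least $c\varepsilon^{s_1}/2$, a single free chain exits by time $k=1+Tj$ using bounded data.

*Step 2: a moderate residual.* On that event, (7) forces $|r_t|\ge c/\sqrt k$ at some time before the exit.

*Step 3: growth to order one.* Under both laws, every unit vector is stretched by more than $3$ by some matrix in the support of $\tilde A(x)$. By compactness, this happens with bounded data and with probability at least some $p>0$, uniformly in the vector.

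On $B(x,2\rho)$, bounded data give $r_{t+1}=\tilde A(x)r_t+O(\rho|r_t|+\varepsilon)$. Hence a residual of size at least $c/\sqrt k$ doubles with probability at least $p$. After $O(\log k)$ consecutive doublings it exceeds $\bar r$. The steps have total length $O(\bar r)$, so the chain stays in $B(x,2\rho)$ if $\bar r$ is small.

By the strong Markov property, the overall probability is at least $c\varepsilon^{s_1}k^{-C}\ge\varepsilon^s$. ∎

### C.3 Slow motion where $\alpha>2$

Sections C.3 and C.4 concern (P) only. Freeze $x$ and consider the recursion $v\mapsto Av+\eta J^\top\zeta$ on $N_x$. By the Gaussian fourth-moment formula, its second moment evolves as
$$\Sigma\mapsto\Sigma-\eta(H\Sigma+\Sigma H)+2\eta\hat\eta H\Sigma H+\frac{\eta^2}{n_b}(1+\operatorname{tr}H\Sigma)H .$$
On matrices diagonal in an eigenbasis of $H$, the linear part is the nonnegative symmetric matrix
$$\operatorname{diag}\big(1-2\eta\lambda_j(1-\hat\eta\lambda_j)\big)+\frac{\eta^2}{n_b}\lambda\lambda^\top .$$
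Its spectral radius is below one exactly under the condition in (2). Since $W$ has all moments, $2$-stability is equivalent to $\alpha>2$. This proves (2).

When (2) holds, the stationary $\Sigma$ is a positive multiple of $(I-\hat\eta H)^{-1}$ on $N_x$. Let $\mathfrak b(x)$ be the mean of $q_x(V,WV-\zeta)$, where $V=Jv$ is stationary and independent of $(W,\zeta)$. For tangent $e$,
$$e\cdot\mathfrak b=-\eta\,\mathbb E\big[(\partial_eJ)v\cdot Jv\big]=-\frac\eta2\operatorname{tr}(\Sigma\,\partial_eH).$$
The tangential block of $\partial_eH$ vanishes. Consequently
$$\mathfrak b(x)=-c(x)\nabla R(x),\qquad c\text{ smooth and positive}.\tag{11}$$

**Lemma C.4.** *Let $s>2$ and $\delta\in(0,1)$, and let $\mathcal K\subset\{\alpha>s\}$ be compact. Start from a calm point with $x_0\in\mathcal K$. With probability $1-o(1)$, the following hold for all $i\le j\le\varepsilon^{-s}$, up to the exit of $x_t$ from $\mathcal K$:*
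$$|r_j|=o(1),\qquad|x_j-x_i|\le C\varepsilon^2(j-i)+o(1),$$
$$R(x_j)-R(x_i)\le\varepsilon^2\sum_{i\le t<j}\big(\delta-c|\nabla R(x_t)|^2\big)+o(1).$$
*The constants $C,c$ do not depend on $\delta$.*

**Proof.** Choose $s<s_1<\min_{\mathcal K}\alpha$ and a small $\iota>0$ with $s_1(1-\iota)>s$. Set
$$L=\varepsilon^{-1+\iota},\qquad\kappa=\iota/8 .\tag{12}$$
Then $\varepsilon L^{1+\kappa}=o(\varepsilon^{\iota/2})$ and $\varepsilon^2L^{2+3\kappa}=o(\varepsilon^\iota)$.

Apply Lemma F.3 with exponent $s_1$, parameter $x_t$ in a compact neighborhood of $\mathcal K$, and $V_t=r_t/\varepsilon$. Its hypotheses follow from (6). Use the two polynomials $\nabla R(x)\cdot q_x(V,WV-\zeta)$ and $G^2(1+|V|^2)$.

The second polynomial gives $\sum_{i\le t<j}u_t^2\le C\varepsilon^2(j-i)+o(1)$, which is the speed bound. Since $\max u_t=o(1)$, it also controls the cubic remainders in (5). The first polynomial and (11) give the bound on $R$. ∎

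**Proof of Lemma C.1 for $s\ge2$.** Now $m$ is a sink, and we may assume $s>2$. Take $\rho$ small and $\mathcal K=M\cap\bar B(m,\rho/2)$. Choose $a>0$ such that $R-R(m)>4a$ on the relative boundary of $\mathcal K$.

By (9) and (10), from a small neighborhood of $m$ the chain reaches, with probability at least $3/4$ and without leaving the ball, a calm point with $R-R(m)<a$. Apply Lemma C.4 with $\delta<c|\nabla R|^2$ on the shell $\{a\le R-R(m)\le3a\}$. The shell cannot then be crossed upward within $\varepsilon^{-s}$ steps. If $d=n$, then $x_t=m$ and the bound on $|r_j|$ suffices. ∎

### C.4 Saddles

A saddle may have a larger index than every sink. We must show that it does not trap the chain.

**Lemma C.5.** *Let $m\in D$ be a saddle. For all small $\rho$ and all $z\in B(m,\rho)$,*
$$\mathbb P_z\big(\sigma(m,\rho)\le C\varepsilon^{-2}\log(1/\varepsilon)\big)\ge1/4 .$$

**Proof.** By (10), it suffices to prove the lower bound $1/2-o(1)$ for calm $z$. We compare the chain with one whose data have a slightly different covariance.

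*The perturbed drift.* Take $e$ from Assumption 2 and put $E=\partial_e(I-\hat\eta K)^{-1}$, a nonzero symmetric matrix. Replacing each $a_l$ by $(I+\omega E)a_l$ gives algorithm (P) for the residual $(I+\omega E)r$. By (11), its drift is $\mathfrak b(x,\omega)=-c(x,\omega)\nabla R_\omega(x)$, where $R_\omega$ is formed from $(I+\omega E)K(I+\omega E)$. At $(m,0)$,
$$\partial_e\partial_\omega R_\omega=2\operatorname{tr}E^2\ne0 .$$

Use the tangent space at $m$ as a chart. Define $\mathsf L(\Delta x,\omega)=(D\mathfrak b(m,0)[\Delta x,\omega],0)$. On $\{\omega=0\}$, this is a negative multiple of the invertible Hessian of $R$. So $\mathsf L$ is diagonalizable with real eigenvalues.

Let $\Delta^+$ denote the component of $\Delta$ along the positive eigenvalues. Then $(0,1)^+\ne0$, since otherwise $\mathsf L(0,1)$ would be orthogonal to $e$.

*The coupling.* Run $X$ and the perturbed chain $\tilde X$ from $z$, with the same $a_l,\xi_l$ and with $\omega=\varepsilon^2$. Put
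$$\Delta_t=(\tilde x_t-x_t,\omega),\qquad y_t=\frac{\Delta_t}{|\Delta_t|},\qquad V_t=\frac{r_t}\varepsilon,\qquad U_t=\frac{\tilde r_t-r_t}{\varepsilon|\Delta_t|}.$$
Write the leading terms of (5) as $V'=\mathsf F(x,\omega,V)$ and $x'=x+\varepsilon^2\mathsf Q(x,\omega,V)$. Here $\mathsf F$ is affine in $V$, and $\mathsf Q$ has degree two.

Take $L,\kappa$ as in (12), with $2<s_1(1-\iota)<s_1<\alpha(m)$. Suppose both chains are in $B(m,\rho)$, that $|(V_t,U_t)|\le L$, and that $G\le L^\kappa$. Subtract the two versions of (5), applying the mean value theorem to their smooth remainders. With $Y=G(1+|V_t|+|U_t|)$, this gives
$$V_{t+1}=\mathsf F+O(\rho Y),\qquad U_{t+1}=D\mathsf F[y_t,U_t]+O(\rho Y),$$
$$\frac{\Delta_{t+1}-\Delta_t}{\varepsilon^2|\Delta_t|}=\big(D\mathsf Q[y_t,U_t],0\big)+O(\rho Y^2).$$
The functions and their derivatives are evaluated at $(m,0,V_t)$. The last line shows that $|\Delta_{t+1}-\Delta_t|=o(|\Delta_t|)$, which was used to normalize $U_{t+1}$.

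*Averaging.* For fixed $y$, the recursion for $(V,U)$ is affine and block triangular, with both diagonal blocks equal to $\tilde A(m)$. The off-diagonal block of a product of length $T$ is a sum of $T$ terms, each exponentially small in $L^{s_1}$. So the recursion is $s_1$-stable.

The same bound lets us differentiate the series for the stationary $V(x,\omega)$ term by term in $L^2$. The pair $(V,DV[y])$ is stationary for the joint recursion. The stationary mean of $(D\mathsf Q[y,U],0)$ is therefore $\mathsf Ly$.

Apply Lemma F.3 to the coordinates of $D\mathsf Q$ and to $G^2(1+|V|^2+|U|^2)$. Take the horizon $N_1=C\varepsilon^{-2}\log(1/\varepsilon)$ and stop when either chain exits. The exceptional probability is $o(1)$. On a block of length $\ell=\lceil\varepsilon^{-2+\iota}\rceil$, the total relative variation of $\Delta$ is $O(\varepsilon^2\ell)=o(1)$. Hence
$$\Delta_{i+\ell}=\Delta_i+\varepsilon^2\ell\,\big(\mathsf L\Delta_i+O(\delta+\rho)|\Delta_i|\big).$$

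*Conclusion.* Use a norm in which the eigenvectors of $\mathsf L$ are orthonormal. Fix a cone $\{|\Delta-\Delta^+|\le\Lambda|\Delta^+|\}$ containing $(0,1)$. For small $\delta$ and $\rho$, each block preserves this cone and multiplies $|\Delta^+|$ by at least $1+c\varepsilon^2\ell$. Since $|\Delta_0^+|\ge c\varepsilon^2$, one of the chains exits by time $N_1$ with probability $1-o(1)$.

The relative entropy between the two data sequences is $O(N_1\omega^2)=o(1)$. By Pinsker's inequality, the two exit probabilities differ by $o(1)$. Each is thus at least $1/2-o(1)$. ∎

**Lemma C.6.** *Let $x\in M\cap\bar D$ and $2<s<\alpha(x)$. Let $\mathcal Z_s$ consist of the points of $M\cap\bar D$ with $\alpha=s$ and the sinks in $D$ with $\alpha\ge s$. Let $O\supset\mathcal Z_s$ be open. From a neighborhood of $x$, with probability at least $1/2$, the free chain enters $O$ or leaves $D$ within $\varepsilon^{-2}\log^4(1/\varepsilon)$ steps.*

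**Proof.** Let $\mathcal K=\{\alpha\ge s\}\cap\bar D'$. Here $D'$ is a slightly larger ball, chosen so that all critical points in $\mathcal K$ lie in $D$. There are finitely many of them. Put disjoint balls of small radius $\rho$ around them, and inner balls of radius $\rho'\ll\rho$. Around sinks, take the closed inner balls inside $O$.

By (9) and (10), with probability at least $3/4$ the chain becomes calm over $\mathcal K$ in $O(\log(1/\varepsilon))$ steps. Then apply Lemma C.4, with an exponent in $(2,s)$ and with $2\delta\le c|\nabla R|^2$ outside the inner balls. By Lemma C.5 and a union bound, with probability $1-o(1)$ no stay in a saddle's ball that begins before time $\varepsilon^{-3}$ lasts more than $C\varepsilon^{-2}\log^3(1/\varepsilon)$ steps.

On these events, every stay outside the inner balls lasts $O(\varepsilon^{-2})$ steps, because $R$ decreases at rate at least $\delta\varepsilon^2$. By the speed bound, moving from distance $\rho/4$ to distance $\rho/2$ from a saddle lowers $R$ by some $c_\rho>0$ independent of $\rho'$. Choose $\rho'$ so that $R$ oscillates by less than $c_\rho/3$ on each inner ball.

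After the chain passes from a saddle's inner ball to the outside of its outer ball, the next inner ball it visits has a strictly lower critical value. So after boundedly many such stages, it reaches a sink's inner ball or $x_t$ leaves $\mathcal K$. In the latter case, the chain has left $D$ or is within $o(1)$ of $\{\alpha=s\}\cap\bar D$. ∎

### C.5 Proof of Lemma C.2

If $x\notin M$, choose $F$ and $\bar r$ with $|r|\ge\bar r$ on $F$.

If $x\in M$ and $\beta(x)=\alpha(x)$, apply Lemma C.3 with $s_1\in(\alpha(x),s)$ and take $F=U_x$. Every visit to $F$ starts a trial of $k$ steps that reaches $\tau$ with probability at least $\varepsilon^{s_1}$. The expected number of visits is at most $k\varepsilon^{-s_1}\le\varepsilon^{-s}$.

It remains to treat a non-sink $x$ with $\alpha(x)>2$, for $s>2$. Take a small $\delta$ with $2+5\delta<\min\{s,\alpha(x)\}$. The compact set $\mathcal Z=\mathcal Z_{2+\delta}$ does not contain $x$, and $\beta\ge\alpha-\delta$ on it.

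For each $m\in\mathcal Z$, choose a ball $B_m$ whose closure avoids $x$ and on which Lemma C.3 holds with exponent $\alpha(m)+\delta$. Let $\sigma$ be its exit time. Lemma C.1 gives a neighborhood $O_m$ from which $\sigma>\varepsilon^{-\alpha(m)+2\delta}$ with probability at least $1/2$. Pass to a finite cover of $\mathcal Z$ by the $O_m$, and take the smallest $\bar r$ and the largest $k$.

For $z\in O_m$, put $p=\mathbb P_z(\tau\le\sigma+k)$. The events $\{jk<\sigma\wedge\tau,\ \tau\le(j+1)k\}$ are disjoint. When $jk\le\varepsilon^{-\alpha(m)+2\delta}$, each has probability at least $\varepsilon^{\alpha(m)+\delta}(1/2-p)$. Thus $p\ge\varepsilon^{3\delta}(1/2-p)/k$, which gives $p\ge\varepsilon^{4\delta}$.

Choose $F$ disjoint from the $B_m$ and small enough for Lemma C.6 with $O=\bigcup O_m$. From a visit to $F$, run the descent of Lemma C.6. If it enters some $O_m$, continue until time $\sigma+k$. This trial makes $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ visits to $F$, and it reaches $\tau$ with probability at least $\varepsilon^{4\delta}/2$. The expected number of visits is therefore at most $\varepsilon^{-2-5\delta}\le\varepsilon^{-s}$. ∎

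## D Proof of Theorem 3

Write $r$ for the perturbed residual. Assumption 1 follows from Sard's theorem, applied to $r$ and $r|_{\partial D}$ as the constant term of $\mathsf p$ varies.

For the other assumptions we use a **dimension count**. Let $\Psi(z,\mathsf p)$ be smooth on an open set, with $\partial_{\mathsf p}\Psi$ onto. Let $\mathcal S$ be a semialgebraic set whose codimension exceeds the dimension of the $z$-space. Then $\Psi^{-1}(\mathcal S)$ has smaller dimension than the $\mathsf p$-space. So for almost every $\mathsf p$, no $z$ satisfies $\Psi(z,\mathsf p)\in\mathcal S$. At each $z$, the $(2d+1)$-jet of $r$ is an onto affine function of $\mathsf p$.

**Assumption 2.** For $d=n$, it follows from Assumption 1. Let $d>n$, and count conditions on the $3$-jet of $r$.

The equation $r=0$ imposes $n$ conditions. For fixed $J$ of rank $n$, as $D^2r$ varies, $e\mapsto\partial_eK$ ranges over all linear maps from the tangent space to symmetric matrices. Since
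$$\partial_eR=\hat\eta\operatorname{tr}\big((I-\hat\eta K)^{-1}\partial_eK\big),$$
criticality imposes $d-n$ further independent conditions. This already excludes critical points on $\partial D$. Requiring $\partial_eK=0$ for every tangent $e$ imposes at least one more.

The Hessian of $R$ equals $2\hat\eta\sum_iD^3r_i[\cdot,\cdot,w_i]$ plus terms in the $2$-jet. The $w_i$ are the rows of $(I-\hat\eta K)^{-1}J$, which are nonzero normal vectors. So the Hessian is an onto affine function of $D^3r$. Symmetric forms that are singular, or have an eigenvector in a given proper subspace, have positive codimension. The bad jets thus have codimension at least $d+1$.

**Assumption 3.** Define the vector fields $Y_{ij}=r_j\nabla r_i-r_i\nabla r_j$.

*Step 1: their brackets span $\mathbb R^d$ off $M$.* Take distinct $i,j,k$. On $\{r_j\ne0\}$, put $g_i=r_i/r_j$, so that $Y_{ij}=r_j^2\nabla g_i$. By the dimension count, $\nabla g_i$ and $\nabla g_k$ never vanish together.

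Where $e=\nabla g_i(z)\ne0$,
$$\operatorname{ad}_{\nabla g_i}^{\,l}\nabla g_k=D^{l+1}g_k[e,\dots,e,\cdot\,]+\text{terms linear in lower derivatives of }g_k .$$
This system is triangular. So the $d\times2d$ matrix of brackets with $l=1,\dots,2d$ is an onto affine function of $\mathsf p_k$. Rank-deficient matrices of this size have codimension $d+1$, and the dimension count excludes them. Multiplying the fields by the nonvanishing function $r_j^2$ does not change the span of the Lie algebra.

*Step 2: orbits follow the $Y_{ij}$ in both directions.* Let $\Omega$ be $D\setminus M$ or $\mathbb R^d\setminus M$.

Under (P), the support of $W$ contains every matrix $aa^\top$. At $z\in\Omega$, put $c=r_je_i-r_ie_j$, which is orthogonal to $r$. The choice $a=\mu r/|r|^2-tc/(\eta\mu)$ gives the step $tY_{ij}(z)+O(\mu^2)$. It is unclipped for small $t$ and $\mu$.

Under (T), every short step along $\nabla r_j$ is available where $r_j\ne0$. Let $\Omega_0$ be the part of $\Omega$ where no $r_i$ vanishes. Two more dimension counts, each with $d+1$ conditions, show the following for $i\ne j$:

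* $r_i$ and $\nabla r_j$ never vanish together;
* where $\nabla r_j(z)\ne0$, the derivatives of orders $0,\dots,d$ of $t\mapsto r_i(z+t\nabla r_j(z))$ do not all vanish at $0$.

Hence every point of $\Omega\setminus\Omega_0$ enters $\Omega_0$ by an arbitrarily short step. From $\Omega_0$, analyticity shows that all but a discrete set of short step lengths stay in $\Omega_0$. Two steps then produce the displacement $tY_{ij}+O(t^2)$ inside $\Omega_0$.

In both cases, convergence of Euler's method shows that orbits in $\Omega$ approximate every finite concatenation of integral curves of the $\pm Y_{ij}$ in $\Omega$.

*Step 3.* The set $\Omega$ is connected, because $M$ has codimension at least $3$. The Chow–Rashevskii theorem states that, on a connected manifold, any two points are joined by such a concatenation if the iterated brackets span every tangent space. By Steps 1 and 2, Assumption 3 holds. ∎

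## E Proof of Theorem 4

Since $S$ is continuous, it suffices to consider $\eta\to0$ along points $x_\eta\to x$. Identify the normal spaces isometrically with $\mathbb R^n$. Then $A=I-n\eta Zg_ig_i^\top$, with $g_i=K^{1/2}e_i$ and $\sum_ig_ig_i^\top=K$. Fix $\chi>0$ and put $s=\gamma-\chi c_Z(n\eta)^{\gamma-1}$.

*A generator formula.* Let $\Phi$ be even, $C^1$ and homogeneous of degree $\gamma$. Put $\Phi_s(v)=|v|^{s-\gamma}\Phi(v)$. For unit $v$ and bounded $w$, consider
$$\Phi_s(v-tw)-\Phi_s(v)+t\,\nabla\Phi_s(v)\cdot w-|t|^s\Phi_s(w).$$
This is $O(|t|)$ for all $t$, because $|\nabla\Phi_s(v)|\le C|v|^{s-1}$ and $s<2$. It is $o(|t|)$ as $t\to0$. Both bounds are uniform for $s$ near $\gamma$. At $t=n\eta Z$, its expectation is thus $o(\eta)$ by dominated convergence.

Also $\mathbb E|Z|^s\sim c_Z\gamma/(\gamma-s)$ and $\eta^{s-\gamma}\to1$. Therefore, uniformly in unit $v$,
$$\mathbb E\Phi_s(Av)-\Phi_s(v)=\eta\Big[-\nabla\Phi(v)\cdot Kv+\frac\gamma\chi\sum_i|g_i\cdot v|^\gamma\Phi(g_i)\Big]+o(\eta).\tag{13}$$
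On the right, and from now on, $K$ and $g_i$ are evaluated at $x$.

For a vector $u\ge0$, take
$$\Phi(v)=\sum_ju_j\int_0^\infty|g_j\cdot e^{-tK}v|^\gamma\,dt .$$
The bracket in (13) becomes $\sum_i|g_i\cdot v|^\gamma\big((\Gamma u)_i/\chi-u_i\big)$.

*If $\chi>S(x)$,* choose $u=(I-\Gamma/\chi)^{-1}\mathbf 1$, which is positive. Then $\Phi$ is positive on the sphere and the bracket is negative there. Hence $\mathbb E\Phi_s(Av)\le(1-c\eta)\Phi_s(v)$, and $\alpha(x_\eta)\ge s$.

*If $\chi<S(x)$,* let $u\ge0$ be a Perron vector of $\Gamma$. If $u_i>0=u_j$, then $\Gamma_{ij}=0$, so $g_i\cdot g_j=0$. Thus $\operatorname{span}\{g_i:u_i>0\}$ is $K$-invariant, which gives $\Phi(v)\le C\sum_iu_i|g_i\cdot v|^\gamma$. Applying (13) to this $\Phi$ and to $|v|^\gamma$ yields
$$\mathbb E\Phi_s(Av)\ge(1+c\eta)\Phi_s(v)-o(\eta)|v|^s,\qquad\mathbb E|Av|^s\le(1+C\eta)|v|^s .$$
Iterating $T=\lfloor t/\eta\rfloor$ times gives $\liminf_{\eta\to0}\mathbb E\|\Pi_T\|^s\ge c'e^{ct}$. For large $t$, this exceeds the bound of Lemma F.1(b). So $x_\eta$ is not $s$-stable, and $\alpha(x_\eta)\le s$. ∎

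## F Proof of technical lemmas

For an orthogonal projection $P$ and $\Lambda\ge1$, put $\mathcal C(P,\Lambda)=\{\Delta:|\Delta-P\Delta|\le\Lambda|P\Delta|\}$.

**Lemma F.1.** *Let $x\in M$ and $m_T(s)=\mathbb E\|\Pi_T(x)\|^s$.*

*(a) If $0<s<\alpha(x)$, then $x$ is $s$-stable. If $s>\alpha(x)$, then $\sup_Tm_T(s)=\infty$.*

*(b) If $x$ is $s$-stable, then $\sup_Tm_T(s)\le2^{s/2}C_n$, where $C_n$ depends only on $n$.*

*(c) Let $s>\alpha(x)$ and $\Lambda\ge1$. There are $T$, $\lambda_0\ge2$, a nonzero orthogonal projection $P$ with range in $N_x$, and a set $\mathcal E$ of bounded data sequences of length $T$, with $\mathbb P(\mathcal E)\lambda_0^s\ge2$. Uniformly over $\mathcal E$, every matrix sufficiently close to $A_T\cdots A_1$ preserves $\mathcal C(P,\Lambda)$ and multiplies $|P\Delta|$ by at least $\lambda_0$ on it.*

*(d) The function $\alpha$ is finite and continuous.*

**Proof.** (a) The first claim is Jensen's inequality.

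For the second, note that under both laws the support of $A|_{N_x}$ contains the orthogonal projections onto $g^\perp$ for a spanning family of vectors $g$. Their product has norm below one. So for every $\delta>0$ there is $T_0$ with $p=\mathbb P(\|\Pi_{T_0}\|\le\delta)>0$.

Suppose $m_T(s)\le C$ for all $T\ge0$. Split $\Pi_{kT_0}$ into $k$ blocks, and let $I_j$ indicate that block $j$ has norm at most $\delta$. The products before and after this block are independent of it and of each other. Hence
$$\mathbb P\big(\|\Pi_{kT_0}\|\ge\theta,\ I_j=1\big)\le pC^2(\delta/\theta)^s .$$
Averaging over $j$ and using the law of large numbers gives $\limsup_k\mathbb P(\|\Pi_{kT_0}\|\ge\theta)\le C^2(\delta/\theta)^s$. So $\Pi_T\to0$ in probability along a subsequence.

By uniform integrability, every $s'<s$ has $m_T(s')<1$ for some $T$. Submultiplicativity makes $x$ $s'$-stable. Thus $\alpha(x)\ge s$.

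*A cone estimate for (b) and (c).* Put $\delta=1/(32n\Lambda)$. Let $Q$ be an operator of norm one on $N_x$, extended by zero. By pigeonhole, $Q^\top Q$ has no eigenvalue in some interval $(\mu-\frac1{2n},\mu)\subset(\frac12,1)$. Let $P$ project onto the eigenvalues that are at least $\mu$.

Suppose $\|B/\lambda-Q^\top Q\|\le4\delta$ and $\Delta\in\mathcal C(P,\Lambda)$. Then $4\delta|\Delta|\le|P\Delta|/(4n)$, so
$$|PB\Delta|\ge\lambda\big(\mu-\tfrac1{4n}\big)|P\Delta|,\qquad|(I-P)B\Delta|\le\lambda\Lambda\big(\mu-\tfrac1{4n}\big)|P\Delta| .$$
Thus $B$ preserves the cone and multiplies $|P\Delta|$ by at least $\lambda/2$.

Cover the operators of norm one by $N_\delta$ balls of radius $\delta$. Suppose two data sequences have products $\Pi$ and $\Pi'$ whose normalizations lie in the ball centered at $Q$. Follow the first sequence by the reversal of the second. Reversal preserves probability. The matrices are symmetric, so the resulting product is $\Pi'^\top\Pi$. After division by $\lambda=\|\Pi\|\|\Pi'\|$, it is within $2\delta$ of $Q^\top Q$.

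(b) Take $\Lambda=1$ and work on $N_x$. Some ball carries at least $m_T/N_\delta$ of the expectation $m_T$. Concatenating $k$ doubled blocks gives $m_{2Tk}\ge\big(2^{-s}(m_T/N_\delta)^2\big)^k$. Stability forces $m_T\le2^{s/2}N_\delta$.

(c) By (a), applied to an exponent in $(\alpha(x),s)$, the quantity $u^s\mathbb P(\|\Pi_{T_1}\|\ge u)$ is unbounded over $T_1$ and $u\ge1$. Restrict the event $\{\|\Pi_{T_1}\|\ge u\}$ to one ball and to bounded data, losing a factor of at most $2N_\delta$. Let $\mathcal E$ be the corresponding doubled event, and put $\lambda_0=u^2/2$.

When the unbounded quantity is large enough, $\mathbb P(\mathcal E)\lambda_0^s\ge2$ and $u^{-2}\le2\delta$. The second inequality controls the tangent space, on which the product is the identity. A margin of $2\delta$ remains for perturbations.

(d) Step 3 of Lemma C.3 shows that $\tilde A$ triples any given vector with probability at least $p$. So $m_T(s)\ge c_s(3^sp)^T$, and $\alpha$ is finite.

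The condition $m_T(s)<1$ is open in $x$ when $\mathbb E\|W\|^s<\infty$. This gives lower semicontinuity. If $s>\alpha(x)$, then (c) gives $m_{Tk}(s)\ge2^k$ at all nearby points. This gives upper semicontinuity. ∎

In the last two lemmas, $y$ ranges over a compact metric space, and $G\ge1$ is any function of the data of one step. The random matrix $\mathsf A(y)$ is continuous in $y$ and bounded by $G$. We assume that the $s$-th moments of its i.i.d. products tend to zero for every $y$.

**Lemma F.2.** *Let $\mathbb EG^s<\infty$. There are $\theta,c,C>0$ and functions $\Phi_y$, with $|V|^s\le\Phi_y(V)\le C|V|^s$, that have the following property. Fix $y,V$ and $e\ge0$. If random $y',V'$ satisfy $\operatorname{dist}(y,y')\le\theta$ and $|V'-\mathsf A(y)V|\le G(\theta|V|+e)$ on an event $\Omega$, then*
$$\mathbb E[\Phi_{y'}(V');\Omega]\le(1-c)\Phi_y(V)+Ce^s .$$

**Proof.** By compactness and submultiplicativity, there is $T$ with $\mathbb E\|\mathsf A_T\cdots\mathsf A_1\|^s\le1/2$ for all $y$. Put $\Phi_y(V)=\sum_{t<T}\mathbb E|\mathsf A_t\cdots\mathsf A_1V|^s$. Then $\mathbb E\Phi_y(\mathsf AV)\le\Phi_y(V)-|V|^s/2$.

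For any $\delta>0$, continuity and homogeneity give $\Phi_{y'}(V_1+V_2)\le(1+\delta)\Phi_y(V_1)+C_\delta|V_2|^s$ when $y'$ is close to $y$. Choose $\delta$ small, and then $\theta$. ∎

Now let $s>2$, and let $G$ have all moments. Let $\mathsf c(y)$ be a random vector, and $Q(y;\cdot)$ a random polynomial of degree at most two. Their coefficients are continuous in $y$ and bounded by $G$. Let $\bar Q(y)=\mathbb EQ(y;V)$, where $V$ is independent of the data and stationary for $V\mapsto\mathsf A(y)V+\mathsf c(y)$.

**Lemma F.3.** *For $\delta,\kappa\in(0,1)$ there are $\theta,C>0$ with the following property. Let $L\ge C$, let $(y_t,V_t)$ be adapted with $|V_0|\le L^{1/2}$, and let $\nu$ be a stopping time. Suppose that, on $\{t<\nu,\ |V_t|\le L,\ G_{t+1}\le L^\kappa\}$,*
$$\operatorname{dist}(y_t,y_{t+1})\le\theta,\qquad|V_{t+1}-\mathsf A_{t+1}(y_t)V_t-\mathsf c_{t+1}(y_t)|\le\theta G_{t+1}(1+|V_t|).$$
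*Then, outside an event of probability $C(NL^{-s}+L^{-s/2})$, all $i\le j\le N\wedge\nu$ satisfy $|V_j|\le L$, $\max_{1\le t\le j}G_t\le L^\kappa$, and*
$$\Big|\sum_{i\le t<j}\big(Q_{t+1}(y_t;V_t)-\bar Q(y_t)\big)\Big|\le\delta(j-i)+L^{2+3\kappa}.$$

**Proof.** Let $\nu'$ be the minimum of $\nu$ and the first time that $|V_t|>L$ or $G_t>L^\kappa$. Lemma F.2 gives
$$\mathbb E\big[|V_{t+1}|^s;\ t<\nu',\ G_{t+1}\le L^\kappa\big]\le C\big((1-c)^tL^{s/2}+1\big).$$
Markov's inequality and a union bound prove the claims about $V$ and $G$.

Let $\mathcal T_y\psi(V)=\mathbb E\psi(\mathsf A(y)V+\mathsf c(y))$. On polynomials of degree at most two, $\mathcal T_y^t\psi$ converges to the stationary mean $\bar\psi$. The convergence is exponential and uniform in $y$. For a small $\delta'>0$, put
$$\psi_y=\mathbb EQ(y;\cdot)+\delta'|\cdot|^2,\qquad\phi_y=\sum_{t\ge0}\big(\mathcal T_y^t\psi_y-\bar\psi_y\big).$$
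Then $\phi_y$ is a polynomial of degree at most two, continuous in $y$, and $\mathcal T_y\phi_y-\phi_y=\bar\psi_y-\psi_y$. Define
$$\chi_t=Q_{t+1}(y_t;V_t)-\bar Q(y_t)-\delta+\phi_{y_{t+1}}(V_{t+1})-\phi_{y_t}(V_t).$$

For the unperturbed recursion, the conditional mean of $\chi_t$ is at most $-\delta+\delta'(C-|V_t|^2)$. The perturbation and the truncation of $G$ change it by $o(1)(1+|V_t|^2)$ as $\theta\to0$ and $L\to\infty$. Write $\mathbb E_t$ for conditional expectation given the past. On $\{t<\nu'\}$,
$$\mathbb E_t[\chi_t;\,G_{t+1}\le L^\kappa]\le-c(1+|V_t|^2).$$
Moreover, $|\chi_t|\le CG_{t+1}^2(1+|V_t|^2)$ when $G_{t+1}\le L^\kappa$.

With $\lambda=L^{-2-5\kappa/2}$, we have $|\lambda\chi_t|\le1$ there, and
$$\mathbb E_t[e^{\lambda\chi_t};\,G_{t+1}\le L^\kappa]\le1-c\lambda(1+|V_t|^2)+C\lambda^2(1+|V_t|^2)^2\le1 .$$
For each $i$, apply the maximal inequality for nonnegative supermartingales. While the bounds on $V$ and $G$ hold, the probability that some sum $\sum_{i\le t<j}\chi_t$ exceeds $L^{2+3\kappa}/2$ is at most $\exp(-L^{\kappa/2}/2)$. The terms in $\phi$ telescope to $O(L^2)$. A union bound over $i$, and the same argument for $-Q$, complete the proof. ∎
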